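# The limits of automated reasoning in partial information decomposition: Continuity makes the compatibility of linear two-source properties highly undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

The properties proposed for Partial Information Decomposition (PID) often contradict one another, and an automatic theorem prover was recently introduced to keep track of the known contradictions. Here we determine how far such a tool can be extended to new properties, for two sources and finite alphabets. We consider linear inequalities among redundancies and entropies, imposed on top of the Williams–Beer axioms, non-negative redundancy and invariance under relabelling. Every incompatibility among such properties has a finite certificate, so one algorithm can find them all. This fails once the measure must also be continuous on each closed probability simplex. Compatibility then becomes $\Sigma^1_1$-complete, even for a single purpose-built inequality with no side conditions and a fixed number of variables. Hence no sound prover finds all the resulting no-go theorems, even when given every valid information inequality. We also construct an inequality that continuous measures can satisfy, although none of them is computable.

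## 1 Introduction

Partial Information Decomposition divides the information that sources carry about a target into redundant, unique and synergistic parts [1]. Shannon's theory does not determine this division, so a redundancy function must be chosen, usually by listing the properties it ought to have. Many attractive lists have turned out to be contradictory [2–5]. The usual proof evaluates redundancy on a few small systems, such as XOR gates, and shows that no values can meet all the requirements.

Liardi *et al.* [6] collected twenty properties and encoded the known relations between them in the Z3 theorem prover. Their tool checks a combination of properties against the theorems it has been given, and they point out that further incompatibilities may remain to be found. This raises a question about the approach itself. Could a better prover work directly from the definitions, accept a newly proposed property, and eventually report every incompatibility that it creates?

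For linear properties of two sources, the answer depends on one entry of their catalogue: Continuity **(CO)**.

### 1.1 Main contributions

All results concern two sources, finite alphabets and the five basic axioms of Sec. 2.1.

- We show that, without (CO), one algorithm finds every incompatibility among linear properties. This remains true if continuity is required at a prescribed computable rate (Theorem 1).
- We show that, with (CO), compatibility is $\Sigma^1_1$-complete. The lower bound needs only one unconditional inequality in a fixed number of variables (Theorem 2 and Corollary 1).
- We construct an inequality that is compatible with thirteen catalogued properties, including (CO), but holds for no computable continuous measure (Corollary 2).

Proofs are given in the appendices.

## 2 A guide to the compatibility problem

### 2.1 Redundancy functions and their properties

We write $AB$ for a joint variable and $\varnothing$ for a constant one. A *redundancy function* assigns a number $I_\cap(A,B;C)$ to the joint law of two sources $A,B$ and a target $C$. We always assume five basic axioms, named as in [6]:

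- **(SR)** The redundancy of a single source is $I(A;C)$.
- **(S₀)** $I_\cap(A,B;C)=I_\cap(B,A;C)$.
- **(M₀)** $I_\cap(A,B;C)\le I(A;C)$, with equality if $A$ is a function of $B$.
- **(GP)** $I_\cap(A,B;C)\ge0$.
- **(EI)** Relabelling the support of a variable leaves $I_\cap$ unchanged.

The measures we construct have seven further properties:

- **(SE)** The equality clause of (M₀) holds.
- **(LP₀)** All four atoms are non-negative. Given the basic axioms, this means $I_\cap(A,B;C)\ge I(A;C)+I(B;C)-I(AB;C)$.
- **(ID)** $I_\cap(A,B;AB)=I(A;B)$. Its special case for independent sources is **(IID)**.
- **(LB)** $I_\cap(A,B;C)\ge I(Q;C)$ if $Q$ is a function of each source.
- **(M₁)** Equality in (M₀) also holds if $C$ is a function of $B$. The case $B=C$ is **(TE)**.

We denote these twelve properties by $\mathcal B$. Following [7], **(CO)** means continuity on the closed probability simplex, for each choice of finite alphabets.

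### 2.2 Linear properties

A *linear property* states that

$$\sum_j c_j\,I_\cap(A_j,B_j;C_j)+\sum_j c'_j\,H(F_j)\ \ge\ 0$$

for all finite random variables $V_1,\dots,V_m$ that satisfy a finite list of premises. The coefficients are integers, and each argument is a joint variable formed from some of the $V_i$. A premise is a conditional independence, a functional dependence or an equality in law. A property without premises is *unconditional*.

Apart from (SR), which fixes notation, every member of $\mathcal B$ is a finite list of linear properties. So are Target Monotonicity, Strong Symmetry, Additivity and Assumption (∗). The language therefore covers sixteen of the twenty two-source properties in [6]. A list is *compatible* if some redundancy function satisfies it.

### 2.3 A brief history of undecidability in information theory

Conditional information inequalities were proved undecidable by Li [8] and by Kühne and Yashfe [9]. Unconditional ones followed very recently ([10]; see also [11]). Statements with alternating quantifiers, about independence or about entropy cones, can express arithmetic [12, 13].

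An information inequality is a linear property, so [10] already makes compatibility undecidable. However, it does not obstruct the search for no-go theorems, because a false information inequality has a finite counterexample that an exhaustive search will find. Our lower bound applies to this search as well, and it survives when all valid information inequalities are given for free. The proofs do not use [8–13].

The closest precedent we know is Harel's theorem that tiling problems become $\Sigma^1_1$-complete when one tile must recur infinitely often [14]. Continuity plays the role of recurrence here. We also borrow three familiar devices: XOR triples that certify equal entropies [15, 8], penalty terms that replace side conditions (as in [16]), and interpolation between Gaussian vectors by rotation [17].

## 3 Results

### 3.1 A complete search for incompatibilities

Let $\omega(N,t)$ be a computable function, continuous in $t$. By *continuity at rate $\omega$* we mean that the redundancies of distributions $P,P'$ on alphabets of size $N$ differ by at most $\omega(N,\|P-P'\|_1)$.

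**Theorem 1.** *There is an algorithm which, given a finite list of linear two-source properties, halts if and only if the list is incompatible. It then returns finitely many distributions on which the list and the basic axioms cannot all hold. The same is true if continuity at a given computable rate is also required.*

### 3.2 One inequality and continuity

A set of integers is $\Sigma^1_1$ if membership asserts the existence of an infinite sequence of integers with an arithmetical property. Here *arithmetical* means expressible with quantifiers over integers only. The hardest sets in this class are called $\Sigma^1_1$*-complete*. They remain undecidable even with an oracle for all true statements of arithmetic.

**Theorem 2.** *For every $\Sigma^1_1$ set $S\subseteq\mathbb N$ there are an integer $m$ and a computable sequence $(\mathrm P_e)_{e\in\mathbb N}$ of unconditional linear two-source properties, each a single inequality in $m$ variables, such that:*

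*(a) for every $e$, $(\mathrm P_e)$ is compatible with $\mathcal B$;*

*(b) if $e\in S$, then $(\mathrm P_e)$ is compatible with $\mathcal B$ and* (CO) *together;*

*(c) if $e\notin S$, then no continuous redundancy function satisfies $(\mathrm P_e)$.*

By (a), none of these no-go theorems is a false information inequality in disguise. Each one disappears when continuity is dropped.

**Corollary 1.** *Deciding whether a finite list of linear two-source properties is compatible with* (CO) *is $\Sigma^1_1$-complete. This remains true for a single unconditional inequality in a suitable fixed number of variables, and whether or not $\mathcal B$ is imposed. Neither the compatible nor the incompatible lists can be enumerated by an algorithm, even with an oracle for valid linear information inequalities or for true arithmetic.*

Thus the lower bound is exact. Table 1 summarises the situation.

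| Continuity requirement | Can all incompatibilities be found? | Complexity of compatibility |
|---|---|---|
| None | Yes | At most that of non-halting |
| Prescribed computable rate | Yes | At most that of non-halting |
| (CO) | No, even given true arithmetic | $\Sigma^1_1$-complete |

**Table 1. Compatibility of linear two-source properties.**

Compatibility is normally established by writing down a measure. This method is incomplete too.

**Corollary 2.** *Some unconditional linear two-source property is compatible with $\mathcal B$ and* (CO) *together, but holds for no continuous redundancy function whose values on rational distributions are computable, or even hyperarithmetical.*

## 4 Discussion

### 4.1 Why continuity is different

Each instance of a linear property is a closed condition on finitely many bounded numbers. By compactness, an inconsistent family of such conditions has an inconsistent finite part. Continuity asks for convergence without specifying its speed, so compactness does not apply.

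Our inequality uses the values of $I_\cap$ on systems of fair bits to describe a flow of unit mass down an infinitely branching tree. Without continuity, the mass can move along the children of a node forever and never enter one. We bound this escaping mass by the redundancy of a fixed small system, perturbed by noise of vanishing entropy. Continuity then forces the mass down an infinite branch.

The main difficulty is to achieve this without premises. Entropic penalties normally force a measure to be Lipschitz in the entropies, which would restore compactness. We avoid this by keeping one source and the target unchanged in the step that amplifies small quantities.

### 4.2 Practical guidance

When continuity is wanted as protection against sampling error, it is worth stating its rate. Asymptotic continuity with an explicit bound, as discussed in [7], is one option. Theorem 1 then guarantees that any conflict with linear properties can be found, although it gives no bound on the time required.

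### 4.3 Limitations and future work

The inequalities $(\mathrm P_e)$ are built for the reduction, and we have not tried to minimise $m$. Our results concern provers that accept new properties. They do not prevent a complete classification of any fixed finite catalogue.

The proof uses continuity at distributions without full support, and the constructed measures are defined only for two sources. We do not know whether the lower bound survives if Additivity or Target Monotonicity is imposed, or if the measure must extend to three sources.

## 5 Conclusion

For linear two-source properties, the discovery of no-go theorems can in principle be fully automated, provided that any continuity requirement comes with a computable rate. With continuity alone, a single inequality can encode any $\Sigma^1_1$ question. This places an exact limit on automatic compatibility checking in this setting.

## Appendix A. Notation and mathematical background

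Logarithms are in base two, $\mathbb N$ includes zero, and $t_+=\max(t,0)$. A *tree* is a set of finite sequences of natural numbers that is closed under prefixes. We use four classical facts.

**(F1)** For every $\Sigma^1_1$ set $S$ there is a computable tree $T$ such that $e\in S$ exactly when $T$ has an infinite branch beginning with $e$. There exist $\Sigma^1_1$-complete sets. A set is *hyperarithmetical* if it and its complement are both $\Sigma^1_1$. True arithmetic is hyperarithmetical, as is every set enumerable with a hyperarithmetical oracle. No $\Sigma^1_1$-complete set is hyperarithmetical (Kleene; see [18, Ch. 16]).

**(F2)** Some computable tree has an infinite branch but no hyperarithmetical one (Kleene; see [18, Ch. 16]).

**(F3)** For every total computable $\varphi$, some deterministic two-counter machine started on $(2^i,0)$ halts on $(2^{\varphi(i)},0)$, for every $i$. Each instruction either increments a counter, or branches on whether a counter is zero and decrements it if not [19, Ch. 14].

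**(F4)** Points with real algebraic coordinates are dense in every semialgebraic set defined over $\mathbb Q$. This follows from Tarski's transfer principle for real closed fields [20].

## Appendix B. Proof of Theorem 1

Add (S₀), (M₀) and (GP) to the list. Introduce one unknown in $[0,H(C)]$ for each relabelling class of triples $(A,B,C)$. The product of these intervals is compact. Each instance of a property is a closed linear condition on finitely many unknowns, and so is each instance of continuity at rate $\omega$.

If the list is incompatible, finitely many instances and interval bounds are therefore inconsistent. The unknowns have integer coefficients. By Farkas' lemma, some non-negative rational combination of these conditions cancels all unknowns and reads $c\ge0$ with $c<0$. Here $c$ is a rational combination of entropies and values of $\omega$.

Fix the supports of the distributions involved and the relabellings used in the cancellation. The requirements that the premises hold and that these relabellings preserve probabilities define a semialgebraic set over $\mathbb Q$. The quantity $c$ is continuous on this set. By (F4), we may take all probabilities algebraic while keeping $c<0$.

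Such certificates can be enumerated. Their algebraic conditions can be checked exactly, and $c<0$ can be confirmed by numerical approximation. The algorithm runs these checks in parallel and halts when one succeeds. Every certificate proves incompatibility, so it never halts on a compatible list. ∎

## Appendix C. Construction of the inequality

Fix a tree $T$ for $S$ as in (F1). Adding all sequences of length one does not change its infinite branches, so we assume that $T$ contains them.

### C.1 Flows on the tree

Let $\sigma\mapsto\#\sigma\in\mathbb N$ be a computable bijective numbering of the non-empty finite sequences, and let $\sigma k$ be $\sigma$ extended by $k$. Consider real unknowns $o$, $d(k)$ and $t(\sigma,k,j)$, for $k,j\in\mathbb N$. A *flow* is a solution of $o=0$ and

$$
\begin{aligned}
t(\sigma,k,0)&\le t(\sigma k,0,0)+t(\sigma,k+1,0), &&\text{(T1)}\\
t(\sigma,k,j)&\le t(\sigma,k,j+1)+t(\sigma,k,j+1), &&\text{(T2)}\\
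t(\sigma,k,2^k+\#\sigma)&\le d(k)+o, &&\text{(T3)}\\
t(\sigma,0,0)&\le o+o\qquad\text{for }\sigma\notin T. &&\text{(T4)}
\end{aligned}
$$

Write $\varepsilon_k=2^{2^k}d(k)$, and identify $e$ with the sequence $(e)$.

**Lemma 1.** *(i) For every $e$ there is a flow with values in $[0,1]$, with $t(e,0,0)=1$ and all $\varepsilon_k\le1$. If $e\in S$, it can be chosen with $\varepsilon_k\to0$.*

*(ii) If a flow has $t(e,0,0)>0$ and $\limsup_k\varepsilon_k\le0$, then $T$ has an infinite branch beginning with $e$. Such a branch can be computed from the values of the flow.*

*Proof.* (i) Put

$$t(\sigma,k,j)=2^{-j}\tau(\sigma,k),\qquad \varepsilon_k=\sup_\sigma 2^{-\#\sigma}\tau(\sigma,k),$$

where $\tau$ takes values in $\{0,1\}$. Then (T2) and (T3) hold. For general $e$, let $\tau(\sigma,k)=1$ exactly when $\sigma=(e)$.

If $e\in S$, choose instead a branch $\beta=(\beta_0,\beta_1,\dots)$ with $\beta_0=e$. Let $\tau(\sigma,k)=1$ exactly when $\sigma$ is a prefix of $\beta$ and $k\le\beta_{|\sigma|}$. Both choices satisfy (T1) and (T4). In the second, each $\tau(\sigma,\cdot)$ is eventually zero, so $\varepsilon_k\to0$.

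(ii) By (T2) and (T3), $t(\sigma,k,0)\le2^{\#\sigma}\varepsilon_k$. Iterating (T1) gives

$$t(\sigma,0,0)\le\sum_{i<k}t(\sigma i,0,0)+2^{\#\sigma}\varepsilon_k .$$

Hence $t(\sigma,0,0)>0$ implies $t(\sigma i,0,0)>0$ for some $i$. Such an $i$ can be found by approximating these values in parallel. Starting from $(e)$ produces an infinite sequence whose prefixes lie in $T$ by (T4). ∎

### C.2 Finitely many rules

Number the unknowns computably as $w_0=o,w_1,w_2,\dots$. There are total computable functions $\varphi_1,\dots,\varphi_4,\nu$ such that (T1)–(T4) are the inequalities

$$w_{\varphi_1(i)}\le w_{\varphi_2(i)}+w_{\varphi_3(i)}\qquad(i\in\mathbb N),$$

while $d(k)=w_{\varphi_4(k)}$ and $t(e,0,0)=w_{\nu(e)}$.

Take machines for $\varphi_1,\dots,\varphi_4$ from (F3), with initial states $q_1,\dots,q_4$. Let their states be disjoint except for a common halting state $h$. Introduce an array $g_q:\mathbb N^2\to\mathbb R$ for each state, and one further array $g_\gamma$. We impose the following *array rules* for all $x,y\in\mathbb N$.

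**(A1)** Values are preserved by each machine step. An increment of the first counter, leading from $q$ to $q'$, gives $g_q(x,y)=g_{q'}(x+1,y)$. A test of that counter, leading to $q'$ or $q''$, gives $g_q(0,y)=g_{q'}(0,y)$ and $g_q(x+1,y)=g_{q''}(x,y)$. The second counter is treated in the same way.

**(A2)** $g_\gamma(0,1)=0$, $\ g_\gamma(x+1,y)=g_\gamma(x,y+2)$, and $g_\gamma(x,0)=g_\gamma(0,x)$.

**(A3)** $g_h(1,0)=0$, and $g_{q_1}(x,0)\le g_{q_2}(x,0)+g_{q_3}(x,0)+g_\gamma(x,0)$.

**Lemma 2.** *(i) If real arrays satisfy these rules, then $w_i=g_h(2^i,0)$ is a flow. Moreover, $g_\gamma(2^k,0)=0$ and $g_{q_4}(2^k,0)=d(k)$.*

*(ii) Every flow with values in $[0,1]$ arises in this way from arrays with values in $[0,1]$, such that $g_\gamma(x,0)=1$ whenever $x$ is not a power of two.*

*Proof.* (i) Rule (A1) gives $g_{q_r}(2^i,0)=w_{\varphi_r(i)}$. Rule (A2) gives $g_\gamma(1,0)=0$ and $g_\gamma(x,0)=g_\gamma(0,2x)=g_\gamma(2x,0)$. Now apply (A3) at $x=2^i$.

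(ii) Set $g_h(2^i,0)=w_i$, and $g_h=0$ elsewhere. Give every other machine configuration the value of the configuration in which its run halts, or zero if it never halts. Set $g_\gamma(x,y)=0$ if $2x+y\in\{1,2,4,\dots\}$, and $1$ otherwise. Then (A1) and (A2) hold. Rule (A3) holds at powers of two because $w$ is a flow, and elsewhere because $g_\gamma(x,0)=1$. ∎

### C.3 Rules for redundancy

Identify the machine states, $\gamma$, and two new labels $D,K$ with distinct integers in $[6,L-7]$, for a sufficiently large fixed $L$. We use the following random variables:

- a variable $Y$ and three *observations* $X,X',X''$;
- two *counters* $W_1,W_2$;
- the *units* $C_2,\dots,C_L,U_1,U_2,U_3$;
- an auxiliary variable $R_U$ for each unit $U$.

The *blocks* are the joint variable $YXX'X''$, each counter, and each unit. Let $\mathrm{TC}$ be the sum of their entropies minus their joint entropy. Define the non-negative penalty

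$$\Omega=\mathrm{TC}+\sum_U\big[I(Y;R_U)+H(Y|UR_U)+I(U;R_U)+H(U|YR_U)\big].$$

Put $C=YC_2\cdots C_L$, and abbreviate

$$
\begin{aligned}
\langle l;W,Z\rangle&=I_\cap(ZC_2C_3C_4,\ WC_5\cdots C_{l+4};\ C),\\
J(X,X')&=I(X;Y)-I_\cap(XU_1,X'U_1;Y).
\end{aligned}
$$

Translate each array rule by replacing $g_l(u,v)$ with $\langle l;W,Z\rangle$ as follows:

- $u=0,\,1,\,x,\,x+1$ becomes $W=\varnothing,\,U_1,\,W_1,\,W_1U_1$, respectively;
- $v=0,\,1,\,x,\,y,\,y+1,\,y+2$ becomes $Z=\varnothing,\,U_2,\,W_1,\,W_2,\,W_2U_2,\,W_2U_2U_3$, respectively.

With $a=2^{\nu(e)}$, add the rules

$$
\begin{aligned}
J(X,X'')&\le J(X,X')+I(X';Y|X''), &&\text{(R1)}\\
\langle D;\varnothing,X\rangle&\le H(Y|X), &&\text{(R2)}\\
\langle D;W_1,X\rangle&\le\langle D;W_1,X'\rangle+I(X';Y|X), &&\text{(R3)}\\
2\langle D;W_1U_1,X\rangle&\le\langle D;W_1,XX'\rangle+I(X;X'|Y)+J(X',X), &&\text{(R4)}\\
\langle K;W_1,X\rangle&\ge\langle q_4;W_1,\varnothing\rangle-\langle\gamma;W_1,\varnothing\rangle-\langle D;W_1,XX'\rangle\\
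&\qquad-I(X;Y)-I(X';Y), &&\text{(R5)}\\
\langle K;W_1,X\rangle&\ge2\langle K;W_1U_1,X\rangle,\qquad \langle K;\varnothing,\varnothing\rangle\le0, &&\text{(R6)}\\
\langle h;W_1,\varnothing\rangle&\ge(3a+5)H(Y)-3H(W_1)-2^{a+2}\langle D;W_1,\varnothing\rangle. &&\text{(R7)}
\end{aligned}
$$

Write every rule as $E\ge0$, counting an equality as two rules. Its *relaxed* form is

$$E+2^a\Lambda\,\Omega\ge0,$$

where the integer $\Lambda$ depends only on $L$ and is fixed in Sec. D.1.

Finally, give each relaxed rule its own copy of the variables, and let $(\mathrm P_e)$ be the sum of these inequalities. It is computable from $e$, and its number of variables does not depend on $e$. Every summand vanishes when its variables are constant. Hence a redundancy function satisfies $(\mathrm P_e)$ exactly when it satisfies each relaxed rule.

## Appendix D. Proof of Theorem 2 and its corollaries

### D.1 Existence: parts (a) and (b)

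Take a flow from Lemma 1(i) and arrays from Lemma 2(ii). For $y\ge0$, put

$$\kappa(y)=\sup_k\Big(\varepsilon_k-\big(1-2^{2^k}y\big)_+\Big)_+ .$$

Then $0\le\kappa\le1$ and $\kappa(0)=0$. If $\varepsilon_k\to0$, the finite maxima converge uniformly, so $\kappa$ is continuous.

For an integer $l$, for $x\in\mathbb N$ and for real $y,s\ge0$, define

$$
G(l,x,y,s)=\begin{cases}
g_l(x,y),\text{ interpolated linearly in }y, & l\text{ a state or }\gamma,\\
(2^{-x}-s)_+, & l=D,\\
2^{-x}\kappa(y), & l=K,\\
0, & \text{otherwise.}
\end{cases}
$$

Extend $G$ to real $l$ and $x\ge0$ by bilinear interpolation. It takes values in $[0,1]$ and is 1-Lipschitz in each of its first two arguments. Let $\chi$ equal $1$ on $[3,4]$, vanish outside $(2,5)$, and be linear in between.

For an arbitrary triple $(A,B,C)$ with $z=H(C)/L>0$, set

$$\alpha=\frac{I(A;C)}z,\qquad\lambda=\frac{I(B;C)}z,\qquad\mu=\frac{I(A;B)}z,\qquad s=\min\{1,(\alpha-3)_+\},$$

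$$f(A,B;C)=z\,\chi(\alpha)\,(1-\mu)_+\;G\Big(\lambda,\frac{H(B|C)}z,\frac{H(A|C)}z,s\Big).$$

Set $f=0$ if $z=0$. With $M^+=\min\{I(A;C),I(B;C)\}$ and $M^-=\min\{M^+,I(A;B)\}$, our measure is

$$I_\cap(A,B;C)=M^-+f(A,B;C)+f(B,A;C).\tag{1}$$

**Lemma 3.** *The measure (1) lies between $M^-$ and $M^+$ and satisfies $\mathcal B$. It satisfies* (CO) *if $\varepsilon_k\to0$.*

*Proof.* If $f(A,B;C)>0$, then $\mu<1$ and $2<\alpha<5<\lambda<L-6$. In this case $f(B,A;C)=0$ and $M^+-M^->z\ge f(A,B;C)$. Together with the symmetric case, this proves the bounds.

The measure is a function of entropies and is symmetric in the sources, giving (EI) and (S₀). The bounds give (GP) and the inequality in (M₀). They give (LP₀) because coinformation is at most each pairwise mutual information. They give (LB) because a common function $Q$ of the sources has $I(Q;C)\le M^+$ and $I(Q;C)\le H(Q)\le I(A;B)$.

If $A$ or $C$ is a function of $B$, then $M^-=M^+=I(A;C)$. This proves (SE), (TE) and (M₁). If $C=AB$, then either $z=0$ or $\alpha+\lambda\ge L$. Both terms $f$ vanish and $M^-=I(A;B)$, proving (ID) and (IID).

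If $\kappa$ is continuous, then $f$ is continuous in the entropies wherever $z>0$. The bound $0\le f\le z$ gives continuity at $z=0$. ∎

We now evaluate the rules on an arbitrary joint distribution of the variables of Sec. C.3. Below, $O(\Omega)$ denotes a quantity bounded in absolute value by $\Omega$ times a constant depending only on $L$.

If $z=H(C)/L=0$, then $Y$ is constant, all redundancy terms vanish, and every rule holds. Assume $z>0$. Put $x=H(W_1)/z$ and $y=H(W_2)/z$. For each second argument $Z$, put

$$y_Z=\frac{H(Z|C)}z,\qquad s_Z=\min\Big\{1,\Big(\frac{I(ZC_2C_3C_4;C)}z-3\Big)_+\Big\}.$$

**Lemma 4.** *For the measure (1), every term occurring in the rules satisfies*

$$
\begin{aligned}
\langle l;W,Z\rangle&=z\,G(l,u,y_Z,s_Z)+O(\Omega),\\
J(X,X')&=\big(I(X;Y)-I(X';Y)\big)_++O(\Omega),
\end{aligned}
$$

*where $u\in\{0,1,x,x+1\}$ corresponds to $W$ as in Sec. C.3. Moreover,*

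$$z=H(Y)+O(\Omega),\qquad zy_Z=H(Z|Y)+O(\Omega),\qquad zs_Z=I(Z;Y)+O(\Omega).$$

*Proof.* We have $H(Y)\le I(Y;R_U)+H(U)+H(Y|UR_U)$, and likewise with $Y$ and $U$ exchanged. Thus $|H(U)-H(Y)|\le\Omega$ for each unit.

Total correlation cannot increase when each block is replaced by a function of itself. Hence the entropy of a joint variable formed from the blocks is within $\Omega$ of the sum of the entropies of its parts in the separate blocks. This gives $z=H(Y)+O(\Omega)$. For $A=ZC_2C_3C_4$ and $B=WC_5\cdots C_{l+4}$, it also gives, up to $O(\Omega)$,

$$
\begin{gathered}
I(A;B)=0,\qquad I(A;C)=3z+I(Z;Y),\qquad I(B;C)=lz,\\
H(B|C)=uz,\qquad H(A|C)=H(Z|Y).
\end{gathered}
$$

Since $0\le I(Z;Y)\le H(Y)$, the distance from $\alpha$ to $[3,4]$ is $O(\Omega/z)$. The estimates for $y_Z$ and $s_Z$ follow.

Next, $M^-=O(\Omega)$ and $f(B,A;C)\le z\chi(\lambda)\le z|\lambda-l|=O(\Omega)$. In $f(A,B;C)$, use the Lipschitz bounds for $\chi$, for $(1-\mu)_+$ and for the first two arguments of $G$. Its last two arguments are exactly $y_Z$ and $s_Z$. This proves the first formula.

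For the second, $I(XU_1;X'U_1)\ge H(U_1)\ge H(Y)-\Omega$. Hence $M^+-M^-\le\Omega$ on the triple $(XU_1,X'U_1,Y)$. Apply Lemma 3 together with $I(XU_1;Y)=I(X;Y)+O(\Omega)$ and its analogue for $X'$. ∎

We can now check every rule. Interpolation at real $x,y$ equals the expectation under independent, mean-preserving random roundings to neighbouring integers. These roundings commute with integer shifts. Therefore each linear relation below needs checking only at integers.

*Array rules.* At these labels $G$ is 1-Lipschitz in its third argument and ignores the fourth. If $Z$ translates $v$, then $zy_Z=zv+O(\Omega)$. So each translated array rule holds up to $O(\Omega)$.

*Rule (R1).* This follows, up to $O(\Omega)$, from Lemma 4 and $I(X';Y)-I(X'';Y)\le I(X';Y|X'')$.

*Rules (R2)–(R4).* Write $G_D(x,s)$ for $G$ at the label $D$. Then

$$G_D(0,s)=(1-s)_+,\qquad 2G_D(x+1,s)=G_D(x,2s),$$

$$G_D(x,s)\le G_D(x,s')+(s'-s)_+.\tag{2}$$

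These give (R2) and (R3) up to $O(\Omega)$. They also give (R4), because

$$I(XX';Y)-2I(X;Y)\le I(X;X'|Y)+\big(I(X';Y)-I(X;Y)\big)_+ .$$

*Rule (R5).* For $x\in\mathbb N$ and $v\ge0$,

$$2^{-x}\kappa(v)\ge g_{q_4}(x,0)-g_\gamma(x,0)-(2^{-x}-v)_+ .$$

At $x=2^k$ this follows from the definition of $\kappa$. At other integers the right side is non-positive. Take $v=y_X$, and use (2) to replace $G_D(x,y_X)$ by $G_D(x,s_{XX'})$. The cost is

$$z(s_{XX'}-y_X)_+\le I(X;Y)+I(X';Y)+O(\Omega),$$

since $I(XX';Y)\le I(X';Y)+H(X)=I(X';Y)+I(X;Y)+H(X|Y)$.

*Rule (R6).* Both terms of the first inequality evaluate $\kappa$ at exactly the same number $y_X$. They therefore balance up to $O(\Omega)$, however irregular $\kappa$ is. The second inequality holds up to $O(\Omega)$ because $y_\varnothing=0$ exactly and $\kappa(0)=0$.

*Rule (R7).* Here $zs_\varnothing=O(\Omega)$. Up to $O(2^a\Omega)$, the rule reduces to

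$$g_h(x,0)+b(x-a)\ge1\quad(x\in\mathbb N),\qquad b(j)=4\cdot2^{-j}+3j-4.$$

The function $b$ is convex, with $b(0)=0$ and $b(\pm1)=1$. Thus $b(j)\ge1$ for all non-zero integers $j$. At $x=a$ we have $g_h(a,0)=t(e,0,0)=1$.

Every rule therefore holds up to $O(2^a\Omega)$, with a constant independent of $e$ and of the flow. Choose $\Lambda$ to exceed this constant. Then (1) satisfies $(\mathrm P_e)$, and Lemmas 1(i) and 3 give (a) and (b). ∎

### D.2 Incompatibility: part (c)

Let $I_\cap$ be any redundancy function satisfying $(\mathrm P_e)$. We test it on systems with independent blocks, in which $Y$ and the units are fair bits, the counters are strings of independent fair bits, and $R_U=Y\oplus U$. The observations may have any finite joint distribution with $Y$. On these systems $\Omega=0$, so all rules hold exactly.

By (EI), $\langle l;W,Z\rangle$ depends only on $l$, the length of $W$, and the law of $(Z,Y)$ up to relabelling. Taking $Z$ to be an independent string of fair bits gives arrays satisfying (A1)–(A3). By Lemma 2(i), these define a flow.

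Write $D(n,X)$ and $K(n,X)$ for $\langle D;W,X\rangle$ and $\langle K;W,X\rangle$ when $W$ has $n$ bits. Note that $J(X,X)=0$ by (M₀). With constant observations, (R2) and (R4) give $D(n,\varnothing)\le2^{-n}$. Rule (R7), with a counter of length $a$, then gives

$$t(e,0,0)=g_h(a,0)\ge1.\tag{3}$$

For a bit $V$, let $V^{(p)}$ equal $V$ with probability $p$ and an erasure symbol otherwise, the choice being independent of everything else.

**Lemma 5.** *There are $p_n\to0$ and $\eta_n\to0$ such that $2^nD(n,Y^{(p_n)})\le\eta_n$.*

*Proof.* Regard $Y$ as a uniform sign. Fix $n$, put $\delta=2^{-n/4}$, and let

$$Z_i=\delta Y+\xi_i\qquad(1\le i\le2^n),$$

with independent standard Gaussian noises $\xi_i$.

The rules will be applied only to finite quantisations. Let $[\,\cdot\,]_r$ act on each coordinate through an increasing sequence of finite partitions generating the Borel sets of $\mathbb R$. By martingale convergence, $I([Z]_r;Y)\to I(Z;Y)$ for every random vector $Z$. Conditional mutual informations with $Y$ converge too, being differences of two such terms.

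For $k\le n$, let $X_k=[Z_1,\dots,Z_{2^k}]_r$. For $k<n$, let $X'_k$ be the quantisation of the next $2^k$ coordinates. We first show that

$$\limsup_{r\to\infty}J(X'_k,X_k)\le0.\tag{4}$$

Let $\xi,\xi'$ be the noise vectors underlying $X_k,X'_k$, and put

$$Z(\theta)=\delta Y\mathbf 1+\xi'\cos\theta+\xi\sin\theta .$$

The quantisations of $Z(0)$ and $Z(\pi/2)$ are $X'_k$ and $X_k$. Divide $[0,\pi/2]$ into $M$ steps of length $\theta=\pi/(2M)$. Start from $J(X'_k,X'_k)=0$, apply (R1) at each step, and let $r\to\infty$. This gives

$$\limsup_{r\to\infty} J(X'_k,X_k)\le\sum_{j<M}I\big(Z(j\theta);Y\,\big|\,Z((j+1)\theta)\big).$$

Let $\psi(\rho)=I(Y;\sqrt\rho\,Y+\xi_1)$. Signal-to-noise ratios add for conditionally independent Gaussian observations, and mutual information is subadditive for them. Hence

$$\psi(\rho+\rho')-\psi(\rho)\le\psi(\rho')\le\tfrac12\log(1+\rho').$$

Each $Z(j\theta)$ has signal-to-noise ratio $\rho=2^k\delta^2$. For two consecutive vectors, their difference is independent of $Y$ and their average jointly. Their average has ratio $\rho/\cos^2(\theta/2)=\rho+\rho\tan^2(\theta/2)$. The sum above is therefore at most

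$$\frac M2\log\Big(1+\rho\tan^2\frac{\pi}{4M}\Big).$$

This tends to zero as $M\to\infty$, proving (4).

Now $X_{k+1}=X_kX'_k$ and $I(X_k;X'_k|Y)=0$. Applying (R4) $n$ times and then (R2), we obtain

$$2^nD(n,X_0)\le H(Y|X_n)+\sum_{k<n}2^{\,n-1-k}J(X'_k,X_k).\tag{5}$$

Let $p_n$ be the total variation distance between the two conditional laws of $Z_1$ given $Y$. It does not depend on $r$, and $p_n\to0$ because $\delta\to0$. These laws have a common part of mass $1-p_n$. So a variable with the same joint law with $Y$ as $X_0$ can be generated from $Y^{(p_n)}$. Rule (R3) gives $D(n,Y^{(p_n)})\le D(n,X_0)$.

Letting $r\to\infty$ in (5) proves the claim with $\eta_n=1-\psi(2^{n/2})$, which tends to zero. ∎

Let $N$ be a new independent fair bit, and take $n=2^k$. Apply (R5) with

$$X=N^{(p_n)},\qquad X'=Y\oplus N .$$

Each of these variables is independent of $Y$, while together they determine a copy of $Y^{(p_n)}$. By (R3) and Lemma 5, $D(n,XX')\le2^{-n}\eta_n$. By Lemma 2(i), rule (R5) becomes

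$$K(n,N^{(p_n)})\ge d(k)-2^{-n}\eta_n .$$

Applying the first part of (R6) $n$ times yields

$$\varepsilon_k\le K(0,N^{(p_n)})+\eta_n .\tag{6}$$

The quantity $K(0,N^{(p)})$ is the redundancy of a system whose alphabets do not depend on $p$. If $I_\cap$ satisfies (CO), it tends to $K(0,\varnothing)$ as $p\to0$. This limit is non-positive by the second part of (R6). Hence (6) gives $\limsup_k\varepsilon_k\le0$.

Together with (3), Lemma 1(ii) now gives $e\in S$. This proves (c). ∎

### D.3 Proofs of the corollaries

*Proof of Corollary 1.* For hardness, apply Theorem 2 to a $\Sigma^1_1$-complete set. Parts (b) and (c) give the same answer whether or not $\mathcal B$ is imposed.

For the upper bound, a continuous redundancy function is determined by its values on rational distributions. These values can be coded by one infinite sequence of integers. The following conditions on the code are arithmetical:

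- the values are invariant under relabelling;
- they are uniformly continuous on each simplex;
- their continuous extension satisfies every instance, with algebraic probabilities, of the basic axioms and the listed properties.

By (F4) and continuity, the last condition implies all instances. Thus compatibility with (CO) is $\Sigma^1_1$.

A false linear information inequality has a rational counterexample, so validity is arithmetical. The statement about enumeration now follows from (F1). ∎

*Proof of Corollary 2.* Run the construction on the tree of (F2), and let $e$ be the first entry of an infinite branch. By Theorem 2(b), $(\mathrm P_e)$ is compatible with $\mathcal B$ and (CO) together.

Given any continuous redundancy function satisfying $(\mathrm P_e)$, Sec. D.2 reads a flow from its values on a computable sequence of rational distributions. Lemma 1(ii) computes an infinite branch from this flow. If those values were hyperarithmetical, the branch would be too, contradicting (F2). ∎

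## References

[1] P. L. Williams and R. D. Beer, "Nonnegative decomposition of multivariate information," arXiv:1004.2515, 2010.

[2] N. Bertschinger, J. Rauh, E. Olbrich, and J. Jost, "Shared information: New insights and problems in decomposing information in complex systems," *Proc. ECCS 2012*, pp. 251–269, 2013.

[3] J. Rauh, N. Bertschinger, E. Olbrich, and J. Jost, "Reconsidering unique information: Towards a multivariate information decomposition," *Proc. IEEE ISIT*, pp. 2232–2236, 2014.

[4] P. H. Matthias, A. Makkeh, M. Wibral, and A. J. Gutknecht, "Novel inconsistency results for partial information decomposition," arXiv:2512.16662.

[5] A. J. Gutknecht, "Partial information decomposition when some sources are known: A source chain rule and a no-go theorem," arXiv:2610.33743, 2026.

[6] A. Liardi, K. J. A. Down, G. Blackburne, M. Neri, and P. A. M. Mediano, "The mathematical landscape of partial information decomposition: A comprehensive review of properties and measures," arXiv:2603.06678, 2026.

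[7] J. Rauh, P. K. Banerjee, E. Olbrich, G. Montúfar, and J. Jost, "Continuity and additivity properties of information decompositions," *Int. J. Approx. Reason.*, vol. 161, 108979, 2023.

[8] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[9] L. Kühne and G. Yashfe, "On entropic and almost multilinear representability of matroids," arXiv:2206.03465, 2022.

[10] "Undecidability of bag query containment and unconditional linear information inequalities," arXiv:2612.24918, 2026.

[11] "Diophantus strikes back: Undecidability of bag containment," arXiv:2612.33121, 2026.

[12] C. T. Li, "First-order theory of probabilistic independence and single-letter characterizations of network capacity region," arXiv:2108.07324, 2021.

[13] "Universal linear images of entropy and rank cones," arXiv:2612.24922, 2026.

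[14] D. Harel, "Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness," *J. ACM*, vol. 33, pp. 224–248, 1986.

[15] Z. Zhang and R. W. Yeung, "A non-Shannon-type conditional inequality of information quantities," *IEEE Trans. Inf. Theory*, vol. 43, pp. 1982–1986, 1997.

[16] H. Hatami and S. Norine, "Undecidability of linear inequalities in graph homomorphism densities," *J. Amer. Math. Soc.*, vol. 24, pp. 547–565, 2011.

[17] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Mathematics 1206, Springer, 1986.

[18] H. Rogers, *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[19] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[20] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.
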